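# Asymptotically Sufficient One-Bit Communications for Stable Gaussian ARX Systems: The Critical Exponent of the Model Order Is 2/3

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies how large the order of an autoregressive system with exogenous inputs (ARX system) can be if one causally generated bit per sample is to be as informative as the unquantized data. Liu, Ke, Shao and Zhao showed that, for a fixed order, such bits attain the Cramér–Rao lower bound (CRLB) of the original data. We require more: at time $k$, the remote side must generate an input–output record whose law is close in total variation to that of the original record. We consider systems of order at most $p$ with Gaussian inputs and noises, known innovation variances, and a stability bound independent of $p$. A deterministic quantizer achieves distance $O(p^{3/2}\log k/k)$ at all times. Conversely, for large $k$, every causal one-bit scheme has worst-case distance at least $c\min\{1,p^{3/2}/k\}$, and this distance tends to one if $p/k^{2/3}\to\infty$. For finite impulse response (FIR) systems with white Gaussian input and a known horizon, the distance can tend to zero if and only if $p=o(k^{2/3})$. The barrier is caused by causality, since $k$ bits sent after the experiment suffice for orders up to $ck/\log k$.

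## 1 Introduction

### 1.1 Background and motivation

In networked identification, a quantizer observes a plant and sends one bit per sample to a remote estimator. Liu et al. (2026) proved that this constraint need not increase the asymptotic error covariance. Their result raises two questions.

i) *Other tasks.* Identification data are also used to select orders, compare models and construct confidence regions. Can one bit stream preserve the performance of all such procedures?

ii) *High orders.* ARX models whose order grows with the sample size are a standard intermediate step in identification (Everitt et al., 2016). Up to which order can one bit per sample remain lossless?

We study both questions through the deficiency of Le Cam (1964), which compares two kinds of data for all bounded loss functions at once.

### 1.2 Related literature

Threshold quantizers of the current output can attain the CRLB of the quantized data (Wang and Yin, 2007; You, 2015). Under Gaussian noise they lose a factor of at least $\pi/2$; see also Kipnis and Duchi (2022). Shi et al. (2026) design thresholds for systems with memory.

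Liu et al. (2026) remove the factor $\pi/2$ by tracking a local recursive least-squares (RLS) estimate with error $O(k^{-\alpha})$, $1/2<\alpha<1$. Han et al. (2026) also transmit learned models, for online control. Each of these two results preserves one performance criterion for a system of fixed dimension.

Hayashi and Tan (2018) show that $\frac d2\log k+O(1)$ bits are approximately sufficient for $k$ independent samples from a regular model of fixed dimension $d$. Their encoder sees all samples before it transmits.

Le Cam (1974) and Mammen (1986) quantify the information in additional independent observations. Axelrod et al. (2020, 2022) show that $N$ independent samples can often be turned into $N+\Theta(N/\sqrt d)$ samples. We borrow their idea of hiding artificial observations at random positions. Since our samples are dependent, we apply it in the frequency domain, where Gaussian time series are nearly independent (Golubev et al., 2010). The end effects then need separate treatment.

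Our converse begins by counting the messages that can describe the latest samples, a familiar idea in causal coding (Tatikonda et al., 2004). To our knowledge, the deficiency of causal one-bit data and its dependence on the order have not been determined before.

### 1.3 Main contributions

The following results hold under the Gaussian and uniform stability assumptions of Section 2.2.

i) A deterministic one-bit quantizer has deficiency $O(p^{3/2}\log k/k)$, in open or closed loop. For fixed orders, every estimator and test therefore retains its limit law. The main tool lengthens a record from $N$ to $N+\tau$ samples with error $O(\tau\sqrt p/N)$, for even $\tau$ with $p\log(2p)\le\tau\le N/4$.

ii) For large $k$, every causal one-bit scheme has deficiency at least $c\min\{1,p^{3/2}/k\}$, even if the input is white and known remotely. The deficiency tends to one when $p/k^{2/3}\to\infty$. Thus i) is optimal up to one logarithmic factor.

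iii) For FIR systems with white input and a known horizon, $p=o(k^{2/3})$ is necessary and sufficient for vanishing deficiency.

These are limits on information. Liu et al. (2026) allow more general inputs, and we do not claim that our remote computation is efficient.

### 1.4 Overview and notations

Section 2 states the problem, Section 3 constructs the scheme, Section 4 proves the bounds, and Section 5 concludes. The appendices contain auxiliary estimates.

Logarithms are to base 2. Positive constants $c,C$ may change between occurrences and depend only on $\kappa$ in Assumption 2. The norm $\|\cdot\|$ is Euclidean or spectral, and $\|\cdot\|_F$ is the Frobenius norm. $\mathrm{TV}(X,Y)\in[0,1]$ is the total variation distance between the laws of $X$ and $Y$.

For a sequence or filter $f=(f_l)$, write
$$f(\omega)=\sum_l f_l\mathrm e^{-\mathrm il\omega},\qquad \|f\|_\infty=\sup_\omega\|f(\omega)\|,\qquad |f|_i^2=\sum_l l^{2i}\|f_l\|_F^2,$$
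with $0^0=1$. Thus $|f|_i$ is the normalized $L^2$ norm of the $i$-th derivative of $f(\omega)$. For a causal filter $G$, the matrix $T_L(G)$ represents its action on times $1,\dots,L$ from rest, so $\|T_L(G)\|\le\|G\|_\infty$. Complex spaces are regarded as real Euclidean spaces, and $*$ denotes the adjoint.

## 2 Preliminaries

### 2.1 Problem formulation

The system and its input satisfy
$$A(q)y_t=B(q)u_t+d_t,\qquad A_u(q)u_t=B_u(q)y_t+e_t,\qquad t\ge1,$$
and all signals vanish for $t\le0$. The four polynomials in the backward shift $q^{-1}$ have degree at most $p\ge1$. The constant terms of $A,A_u$ are one and those of $B,B_u$ are zero. With $z_t=[y_t,u_t]^T$ and $w_t=[d_t,e_t]^T$,
$$M(q)z_t=w_t,\qquad M=\begin{bmatrix}A&-B\\-B_u&A_u\end{bmatrix}=I+\sum_{l=1}^pM_lq^{-l}.$$
The vector $\theta$ collects the unknown coefficients, and $Z_k=(z_1,\dots,z_k)$ is the original record.

**Definition 1.** A one-bit scheme consists of a shared random seed $\xi$ independent of the data, bits $s_t\in\{-1,1\}$ computed from $(Z_t,\xi)$, and a synthetic record $\tilde Z_k$ computed from $(s_1,\dots,s_k,\xi)$. None of these depends on knowledge of $\theta$.

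**Definition 2.** The loss of a scheme on a parameter set $\Theta$ is $\sup_{\theta\in\Theta}\mathrm{TV}(\tilde Z_k,Z_k)$. The one-bit deficiency $\delta_k(\Theta)$ is the infimum of the loss over all schemes, including those designed for the horizon $k$.

**Remark 1.** If the loss is $\delta$, any procedure for $Z_k$ can be run on $\tilde Z_k$. Its risk then changes by at most $\delta$, for every $\theta\in\Theta$ and every loss function with values in $[0,1]$. In particular, vanishing loss transfers asymptotic efficiency in the distribution sense from the local RLS estimate to the remote side.

### 2.2 Assumptions

**Assumption 1.** The vectors $w_t$ are independent with law $\mathcal N(0,I_2)$.

**Assumption 2.** For a fixed $\kappa\ge2$, the matrix $I+\sum_lM_lx^l$ and its inverse have norm at most $\kappa$ for all complex $x$ with $|x|\le1$.

Let $\Theta_p$ be the set of parameters satisfying Assumption 2. For $\max\{m,n\}=p$, let $\Theta_{m,n}\subset\Theta_p$ consist of the systems with $\deg A\le m$, $\deg B\le n$ and white input, meaning $A_u=1$ and $B_u=0$.

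**Remark 2.** Other known variances of $d_t,e_t$ reduce to Assumption 1 by scaling $y_t,u_t$. Every stable system satisfies Assumption 2 for some $\kappa$. The assumptions imply
$$\kappa^{-2}I\le\operatorname{Cov}(Z_k)\le\kappa^2I. \tag{1}$$

## 3 Algorithm design

The quantizer sends a sufficient statistic in frames. The statistic is out of date when it arrives, so the remote side must compensate for the missing samples.

Let $\Gamma_l(N)=\sum_{t\le N}z_tz_{t-l}^T$, which is computed recursively. The frame for time $N$ describes the $6(p+1)$ entries of $(\Gamma_l(N),z_{N-l})_{l=0}^p$. Each entry is quantized by dividing $[-N^3,N^3)$ into intervals of length $N^{-7}$, with one further symbol for overflow. The frame has
$$\ell(N)=6(p+1)\lceil\log(2N^{10}+1)\rceil$$
bits. Put $N_0=1$ and $N_{j+1}=N_j+\ell(N_j)$.

For even $L$, define
$$\omega_j^L=(2j-1)\pi/L,\qquad (F_Lx)_j=\sqrt{2/L}\;x(\omega_j^L),\qquad 1\le j\le L/2.$$
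By Parseval's identity, $F_L$ maps the $\mathbb R^2$-valued sequences on any $L$ consecutive times isometrically onto $(\mathbb C^2)^{L/2}$. The inverse $F_L^{-1}$ refers to times $1,\dots,L$.

**Lengthening map.** Given a record of length $N$ and a positive even $\tau\le N/4$, put
$$L=2\lfloor N/4\rfloor,\qquad K=L+\tau,\qquad N'=N-L.$$
Then $\tau\le N/4\le L$.

i) Fit $\bar M=I+\sum_{l=1}^p\bar M_lq^{-l}$ to the first $N'$ samples by least squares, taking $\bar M=I$ if the fit is not unique. Compute the residuals $\varepsilon_t=\bar M(q)z_{N'+t}$ for $1\le t\le L$.

ii) Divide the positions $1,\dots,K/2$ into the $\tau/2$ groups $\{j:(i-1)K/\tau<j\le iK/\tau\}$. Independently select one uniform position from each group. Let $\Pi$ be the projection onto the selected positions. Let $J$ place $L/2$ entries, in their original order, in the remaining positions.

iii) With an independent standard Gaussian vector $g'$, put
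$$\tilde\varepsilon=F_K^{-1}(JF_L\varepsilon+\Pi g').$$
Keep the first $N'$ samples and generate $K$ more by solving $\bar M(q)\tilde z_{N'+t}=\tilde\varepsilon_t$.

**Algorithm 1.**

*Quantizer side.* Send the frame for $N_j$ at times $N_j+1,\dots,N_{j+1}$.

*Remote side at time $k$.*

1. Let $N$ be the time described by the latest complete frame. Let $\tau$ be the least even integer with $\tau\ge k-N$. If there is no complete frame, or if $\tau>N/4$, output zero.
2. Draw a record of length $N$ from the standard Gaussian law conditioned on producing that frame.
3. Apply the lengthening map and output the first $k$ samples.

## 4 Main results

### 4.1 The difference between the synthetic record and the original record

**Theorem 1.** Under Assumptions 1–2, let $\tau$ be even with $p\log(2p)\le\tau\le N/4$. The record $\tilde Z_{N+\tau}$ obtained by lengthening $Z_N$ satisfies
$$\mathrm{TV}(\tilde Z_{N+\tau},Z_{N+\tau})\le C\,\frac{\tau\sqrt p}{N}.$$

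**Proof.** Condition on the first $N'$ samples and shift time so that they end at time zero. Define
$$E=\bar M-M,\qquad G=EM^{-1},\qquad h=|E|_0.$$
Let $v$ be the restriction of $M(q)(z1_{\{t>-p\}})$ to $t\le0$. It is supported on $(-p,0]$. Put
$$\Delta=h\,(\tau+\sqrt\tau\,\|v\|_\infty)/\sqrt L.$$
Parts 1–4 prove that the conditional distance is at most $C\Delta$ when $\|G\|_\infty\le1/16$. We may assume that $\Delta$ is below a small constant. It suffices to compare the $K$ residuals, since they determine the rest of the record.

**Part 1: Gaussian representation.** We have $M(z1_{\{t>-p\}})=v+w1_{\{t\ge1\}}$. Since $\bar M=(I+G)M$ has degree at most $p$, the first $K$ residuals of an original record are
$$b1_{[1,K]}+(I+T_K(G))w,\qquad b=(Gv)1_{\{t\ge1\}}.$$
The same formula holds with $L$ in place of $K$.

Bernstein's inequality and Assumption 2 bound the $i$-th derivative of $M(\omega)^{-1}$ by $Cp^i$ for $i\le2$. Bernstein's inequality also bounds the derivative of $v(\omega)$ by $p\|v\|_\infty$. Hence
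$$|G|_i\le Cp^ih\quad(i=0,1,2),\qquad |b|_i\le Cp^ih\|v\|_\infty\quad(i=0,1). \tag{2}$$

Delete the terms of $G$ and $b$ with index greater than $L$. This leaves the first $L$ residuals unchanged. It changes $b$ by at most $|b|_1/L$ in norm, $T_K(G)$ by at most $\sqrt K|G|_1/L$ in Frobenius norm, and $\|G\|_\infty$ by at most $|G|_1/\sqrt L$. All three quantities are at most $C\Delta$.

By Lemma A.1, we may therefore assume that $G$ and $b$ are supported on $[1,L]$, that (2) holds, and that $\|G\|_\infty\le1/8$.

**Part 2: Fourier representation.** Let $D_L,D_K$ be block diagonal, with blocks $G(\omega_j^L)$ and $G(\omega_j^K)$. Let $U_L,U_K$ be the restrictions of $F_L,F_K$ to sequences on $[1,L]$. Let $W_L,W_K$ be their restrictions to sequences on $(-L,0]$. All four are isometric embeddings.

For $x$ supported on $(-L,0]$, put $Hx=(Gx)1_{\{t\ge1\}}$. Define $H_L=U_LHW_L^*$ and $H_K=U_KHW_K^*$.

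For $x$ supported on $[1,K]$, the full convolution satisfies $F_K(Gx)=D_KF_Kx$. A time shift by $K$ changes the sign of $F_Kx$. Thus the last $L$ entries of $x$, shifted to $(-L,0]$, equal $-W_K^*F_Kx$. Applying $H$ and shifting back shows that the part of $Gx$ beyond time $K$ has transform $H_KF_Kx$. Therefore
$$F_KT_K(G)F_K^{-1}=D_K-H_K,$$
and likewise for $L$.

Let $g$ be standard Gaussian and independent of $\Pi$. The transformed original and synthetic residuals have the laws of
$$X_0=U_Kb+(I+D_K-H_K)g,$$
$$X_1=JU_Lb+(I+JD_LJ^*-JH_LJ^*)g,$$
respectively. We compare both with
$$X_2=U_Kb+(I+D_K-H_K)\Lambda g,\qquad \Lambda=I-\Pi+(I+D_K)^{-1}\Pi.$$

**Part 3: We show that $\mathrm{TV}(X_1,X_2)\le C\Delta$.** Suppose $J$ moves entry $j$ to position $\sigma(j)$ in group $i$. Then $\sigma(j)-j\in\{i-1,i\}$ and $\sigma(j)\tau/K\in(i-1,i]$. It follows that $|j-\sigma(j)L/K|\le1$ and
$$|\omega_j^L-\omega^K_{\sigma(j)}|\le3\pi/L.$$
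The intervals between these pairs of frequencies have bounded overlap. Integrating the derivative over them and using Cauchy–Schwarz gives, for every finitely supported $f$,
$$\sum_j\|f(\omega_j^L)-f(\omega^K_{\sigma(j)})\|_F^2\le C|f|_1^2/L. \tag{3}$$

Each position is selected with probability at most $2\tau/K$, and $1-\sqrt{L/K}\le\tau/K$. Together with (3), this gives
$$\mathbb E_\Pi\|JF_Lx-F_Kx\|^2\le C\Big(\frac\tau L|x|_0^2+\frac{|x|_1^2}{L^2}\Big) \tag{4}$$
for $x$ supported on $[1,L]$ or on $(-L,0]$. In particular, (2) yields $\mathbb E_\Pi\|JU_Lb-U_Kb\|^2\le C\Delta^2$.

The matrices multiplying $g$ in $X_1$ and $X_2$ differ by
$$[JD_LJ^*-D_K(I-\Pi)]-[JH_LJ^*-H_K]+H_K\Pi(\Lambda-I). \tag{5}$$
By (3), the first term has squared Frobenius norm at most $Cp^2h^2/L$. For the second term,
$$JH_LJ^*-H_K=(JU_L-U_K)H(JW_L)^*+U_KH(JW_L-W_K)^*.$$
The $(s,t)$ block of $H$ is $G_{s-t}$. Each $G_l$ occurs $l$ times, always with $|s|,|t|\le l$. Applying (4) to the columns and rows of $H$ gives
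$$\mathbb E_\Pi\|JH_LJ^*-H_K\|_F^2\le C\sum_l\Big(\frac{\tau l}{L}+\frac{l^3}{L^2}\Big)\|G_l\|_F^2\le Ch^2\Big(\frac{\tau p}L+\frac{p^3}{L^2}\Big),$$
where the last step uses (2) and Cauchy–Schwarz.

Since $\|\Lambda-I\|\le1/7$, the third term in (5) has mean squared Frobenius norm at most $C\tau\|H\|_F^2/K\le Ch^2\tau p/L$.

All three bounds are at most $C\Delta^2$, because $p\le\tau\le L$. The matrix in $X_2$ has an inverse of norm at most $9/7$. Apply Lemma A.1 conditionally on $\Pi$ and average to obtain the claim.

**Part 4: We show that $\mathrm{TV}(X_2,X_0)\le C\Delta$.** It suffices to compare $\Lambda g$ with $g$. The groups are independent under both laws.

In a group of size $\nu\ge K/(2\tau)$, the likelihood ratio is $\nu^{-1}\sum_j\rho_j(g_j)$. Here $\rho_j$ is the density of $\mathcal N(0,\Sigma_j)$ relative to $\mathcal N(0,I_4)$, and $\Sigma_j$ is the covariance of $(I+G(\omega_j^K))^{-1}g_j$. Since $\|\Sigma_j-I\|\le3\|G(\omega_j^K)\|\le3/8$,
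$$\operatorname{Var}\rho_j(g_j)=\det\big(I-(\Sigma_j-I)^2\big)^{-1/2}-1\le C\|G(\omega_j^K)\|^2.$$
The relative entropy of the group is at most its chi-square divergence, $\nu^{-2}\sum_j\operatorname{Var}\rho_j(g_j)$. By Parseval's identity, the total relative entropy is therefore at most
$$C\frac{\tau^2}{K^2}\sum_j\|G(\omega_j^K)\|_F^2\le C\frac{\tau^2h^2}{K}\le C\Delta^2.$$
Pinsker's inequality proves the claim.

**Part 5: Averaging.** Apply Lemma B.2 to the first $N'\ge N/2$ samples. It gives an event $\mathcal G$ on which $\|G\|_\infty\le1/16$, with
$$\mathbb P(\mathcal G^{\mathrm c})\le C\tau\sqrt p/N,\qquad \mathbb E[h^21_{\mathcal G}]\le Cp/N.$$
By (1), $v$ is centered Gaussian with covariance at most $\kappa^4I$. Lemma A.2 gives $\mathbb E\|v\|_\infty^2\le Cp\log(2p)\le C\tau$. Cauchy–Schwarz now yields $\mathbb E[\Delta1_{\mathcal G}]\le C\tau\sqrt p/N$. ∎

**Theorem 2.** Under Assumptions 1–2, for all $p\ge1$ and $k\ge2$, the loss of Algorithm 1 on $\Theta_p$ is at most
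$$C\,\frac{p^{3/2}\log k}{k}.$$

**Proof.** We may assume that $p^{3/2}\log k/k$ is below a small constant. Then a complete frame exists and $\ell(N)\le k-N\le2\ell(k)$. Consequently,
$$N\ge k/2,\qquad p\log(2p)\le\tau\le Cp\log k\le N/4.$$

The density of $Z_N$ relative to the standard Gaussian law is
$$\exp\Big(\frac12\sum_{t\le N}\big(\|z_t\|^2-\|M(q)z_t\|^2\big)\Big).$$
Its exponent is a linear combination, with bounded coefficients, of the entries of
$$\sum_{t\le N}z_{t-i}z_{t-j}^T=\Gamma_{j-i}(N)-\sum_{t=N-i+1}^Nz_tz_{t-j+i}^T,\qquad 0\le i\le j\le p.$$
Among records producing the same frame without overflow, the exponent thus varies by at most $Cp^3N^3N^{-7}\le C/N$. By (1) and Markov's inequality, overflow has probability at most $Cp/N^2$.

The record drawn in step 2 is therefore within $C/N$ of $Z_N$ in total variation. Randomized processing cannot increase this distance, so Theorem 1 completes the proof. ∎

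**Remark 3.** Suppose the $k$ bits may be sent after $Z_k$ has been observed. If $p\le ck/\log k$, the frame for time $k$ fits into them, and the same proof gives loss $C/k$. The much smaller limit established below is therefore a cost of causality.

### 4.2 The difference between any remote estimate and the RLS estimate

Fix $m,n$ with $p=\max\{m,n\}$, and put $r=\min\{p,\lfloor k^{3/4}\rfloor\}$. Take white input. Retain only the first $r$ coefficients of $A$ if $m=p$, and of $B$ otherwise. Set the other unknown coefficients to zero. With $x_t=-y_t$ or $x_t=u_t$, respectively, the model becomes
$$y_t=\phi_t^T\theta+d_t,\qquad \phi_t=[x_{t-1},\dots,x_{t-r}]^T.$$

In Sections 4.2 and 4.3, let $\theta\sim\mathcal N(0,I_r/k)$, independently of the noises and the seed. The convex set
$$\mathcal B=\Big\{\theta:\sup_\omega\Big|\sum_l\theta_l\mathrm e^{-\mathrm il\omega}\Big|\le\frac12\Big\}$$
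satisfies Assumption 2 with $\kappa=2$, so it lies in $\Theta_{m,n}$. Lemma A.2 gives
$$\mathbb P(\theta\notin\mathcal B)\le C\big(r\log(2r)/k\big)^2. \tag{6}$$
The posterior law given $Z_t$ is $\mathcal N(\mu_t,P_t)$, where
$$P_t^{-1}=kI+\sum_{l\le t}\phi_l\phi_l^T,\qquad \mu_t=P_t\sum_{l\le t}\phi_ly_l.$$
Thus $\mu_t$ is the RLS estimate initialized at $\mu_0=0$, $P_0=I/k$.

**Theorem 3.** In this model, for each $\epsilon>0$ there are $c_\epsilon>0$ and $k_\epsilon$, independent of the orders, with the following property. For $k\ge k_\epsilon$, every one-bit scheme and every estimate $\hat\theta_k$ computed from its first $k$ bits, its seed and $u_1,\dots,u_k$ satisfy
$$\mathbb P\big(\|\hat\theta_k-\mu_k\|\le c_\epsilon r/k\big)\le\epsilon.$$

**Proof.** Put $\tau=\lceil r/2\rceil$, $N=k-\tau$ and $Q=\sum_{t=N+1}^k\phi_t\phi_t^T$. The normal equations give
$$P_N^{-1}(\mu_k-\mu_N)=\sum_{t=N+1}^k\phi_td_t+Q(\theta-\mu_k). \tag{7}$$
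Coordinates $\tau,\dots,2\tau-1$ of the sum on the right equal $\Psi d$, where
$$d=[d_{N+1},\dots,d_k]^T,\qquad \Psi=[x_{t-i}]_{\tau\le i<2\tau,\;N<t\le k}.$$
The $\tau\times\tau$ matrix $\Psi$ is determined by $Z_N$.

**Part 1: $\Psi$ has many large singular values.** At least $\tau$ consecutive values of $x$ each occur at least $\tau/2$ times in $\Psi$. The joint density of $\tau$ consecutive values is at most $(2\pi)^{-\tau/2}$, because each is conditionally Gaussian with variance one given $\theta$ and the past. Their sum of squares is therefore below $a\tau$ with probability at most $(\mathrm ea)^{\tau/2}$.

Also, $\mathbb E[\|Q(\theta-\mu_k)\|^2\mid Z_k]\le\|Q\|_F^2/k$. Combine these facts with (6), Lemma B.1 at order $r$, and Markov's inequality. For some $C_\epsilon\ge1$ and all large $k$, with probability at least $1-\epsilon/2$,
$$\begin{aligned}&\|\Psi\|_F^2\ge r^2/C_\epsilon,&&\|Q\|_F^2\le C_\epsilon r^3,\\&\|P_N^{-1}\|\le C_\epsilon k,&&\|Q(\theta-\mu_k)\|\le C_\epsilon rk^{-1/8}.\end{aligned} \tag{8}$$

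The matrix $\Psi\Psi^T$ is a principal submatrix of $Q$. Let its eigenvalues be $\lambda_i$. By Cauchy–Schwarz, at least $(\sum\lambda_i)^2/(4\sum\lambda_i^2)$ of them are at least half their average. Hence (8) implies that at least $\gamma r$ eigenvalues are at least $\gamma r$, where $\gamma=1/(4C_\epsilon^3)$.

**Part 2: Counting messages.** Condition on $\theta$, $Z_N$, $u_1,\dots,u_k$ and $\xi$, and suppose that $\Psi$ has this eigenvalue property. The vector $d$ remains standard Gaussian. The first $N$ bits are fixed, so $\hat\theta_k$ has at most $2^\tau\le2^r$ possible values.

If (8) holds and $\|\hat\theta_k-\mu_k\|\le c_\epsilon r/k$, then (7) places $\Psi d$ within distance $\beta r$ of one of at most $2^r$ fixed points, where $\beta=C_\epsilon(c_\epsilon+k^{-1/8})$.

Project onto the $\nu=\lceil\gamma r\rceil$ leading eigenvectors of $\Psi\Psi^T$. Multiplying the maximal density by the volume of the balls bounds the conditional probability by
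$$2^r(2\pi\gamma r)^{-\nu/2}\Big(\frac{2\pi\mathrm e\beta^2r^2}{\nu}\Big)^{\nu/2}\le\Big(\frac{2^{1/\gamma}\sqrt{\mathrm e}\,\beta}{\gamma}\Big)^\nu.$$
This is at most $\epsilon/2$ when $c_\epsilon$ is small and $k$ is large. ∎

### 4.3 The limit of every one-bit scheme

**Theorem 4.** Under Assumptions 1–2, there are absolute constants $c>0$ and $k_0$ such that, for $k\ge k_0$ and $p=\max\{m,n\}\ge1$,
$$\delta_k(\Theta_{m,n})\ge c\min\{1,p^{3/2}/k\}.$$
If $k\to\infty$ and $p/k^{2/3}\to\infty$, then $\delta_k(\Theta_{m,n})\to1$. Both statements remain true if the remote side knows the input.

**Proof.** Use the model of Section 4.2 and put $\eta=r^{3/2}/k$. For large $k$, $\min\{1,\eta\}=\min\{1,p^{3/2}/k\}$.

**Part 1: The posterior variance concentrates.** Let $S=\operatorname{tr}(kP_k)$. If $\sigma_i$ are the singular values of the matrix with rows $\phi_1^T,\dots,\phi_k^T$, then $S=\sum_i(1+\sigma_i^2/k)^{-1}$. Each $x_t$ occurs at most $r$ times in that matrix. By Mirsky's inequality, $S$ is an $(r/\sqrt k)$-Lipschitz function of $x=(x_1,\dots,x_k)$.

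For $\theta\in\mathcal B$, the Gaussian Poincaré inequality and (1) give $\operatorname{Var}(S\mid\theta)\le4r^2/k$. Now drive two systems $\theta,\theta'\in\mathcal B$ with the same noises. The identity $M^{-1}-M'^{-1}=M^{-1}(M'-M)M'^{-1}$ gives
$$\mathbb E\|x-x'\|^2\le16k\|\theta-\theta'\|^2.$$
Hence $\theta\mapsto\mathbb E[S\mid\theta]$ is $4r$-Lipschitz on $\mathcal B$.

Extend this function by projection onto $\mathcal B$, and let $\bar S$ be its prior mean. Its prior variance is at most $16r^2/k$. Thus, uniformly in the orders,
$$\mathbb P(|S-\bar S|>\sqrt r)\le Cr/k+\mathbb P(\theta\notin\mathcal B)\to0. \tag{9}$$

**Part 2: The tracking error increases the estimation error.** Fix a scheme, and let $\hat\theta_k$ be the RLS formula of Section 4.2 evaluated on $\tilde Z_k$. Define
$$R=k\|\mu_k-\theta\|^2,\qquad \tilde R=k\|\hat\theta_k-\theta\|^2,\qquad D=k\|\hat\theta_k-\mu_k\|^2.$$
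Condition on $(Z_k,\xi)$ and diagonalize $kP_k$, whose eigenvalues $\lambda_i$ lie in $(0,1]$. Then
$$R=\sum_i\lambda_ig_i^2,\qquad \tilde R=\sum_i(\sqrt{\lambda_i}\,g_i+a_i)^2,\qquad \sum_ia_i^2=D,$$
where the $g_i$ are independent standard Gaussians. In particular, $R$ has conditional mean $S$ and variance at most $2r$.

A noncentral chi-square variable is a Poisson mixture of central ones. Hence $\tilde R$ has the conditional law of $R+Y$, where $Y=\sum_i\lambda_i\chi^2_{2n_i}$ is independent of $R$ and the $n_i$ are independent Poisson variables with means $a_i^2/(2\lambda_i)$. Thus $Y\ge0$, $\mathbb EY=D$ and $\operatorname{Var}Y\le4D$.

With $\rho=4\sqrt r$, Cauchy–Schwarz gives, still conditionally,
$$\mathbb E\min\{Y,\rho\}\ge\mathbb E\frac{Y}{1+Y/\rho}\ge\frac{D}{1+(D+4)/\rho}\ge\frac13\min\{D,\rho\}. \tag{10}$$

**Part 3: The quantitative bound.** Let $f$ equal zero below $\bar S-\rho$, equal one above $\bar S+2\rho$, and be linear in between. We always have $f(R+Y)\ge f(R)$.

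If $|S-\bar S|\le\sqrt r$, then $|R-\bar S|\le\rho$ has conditional probability at least $1/2$. On that event,
$$f(R+Y)-f(R)\ge\frac{\min\{Y,\rho\}}{3\rho}.$$
By Theorem 3 and (9), with probability at least $1/2$ we have both $|S-\bar S|\le\sqrt r$ and $D\ge cr^2/k=c\eta\sqrt r$. Therefore (10) gives
$$\mathbb Ef(\tilde R)-\mathbb Ef(R)\ge c\min\{1,\eta\}.$$

For each $\theta$, the variables $f(\tilde R)$ and $f(R)$ are the same $[0,1]$-valued function of $\tilde Z_k$ and $Z_k$. The left side is thus at most the loss of the scheme plus $\mathbb P(\theta\notin\mathcal B)$. By (6), this probability is $o(\min\{1,\eta\})$ uniformly for $1\le r\le k^{3/4}$. This proves the first statement.

**Part 4: The loss tends to one.** If $k\to\infty$ and $p/k^{2/3}\to\infty$, then $\eta\to\infty$. By (9) and Chebyshev's inequality, $(R-\bar S)/\sqrt r$ is bounded in probability. By Theorem 3, $D/\sqrt{\eta r}\to\infty$ in probability. The same holds for $Y$, since its conditional variance is at most $4D$. Hence, along any sequence of schemes,
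$$\mathbb P(R\le\bar S+\sqrt{\eta r})\to1,\qquad \mathbb P(\tilde R\le\bar S+\sqrt{\eta r})\to0. \tag{11}$$
Together with (6), this proves the second statement. ∎

**Remark 4.** The proof of (11) applies to every remote estimate. Above the threshold, a ball of deterministic radius around the local RLS estimate contains $\theta$ with probability tending to one, under the prior of Section 4.2. Every ball of that radius chosen from one-bit data contains $\theta$ with probability tending to zero.

### 4.4 The exact threshold for FIR systems

The logarithm in Theorem 2 comes from sending every number with high precision. For FIR systems, unbiased rounding allows the most recent information to be sent coarsely.

**Theorem 5.** Under Assumptions 1–2, if $\eta=p^{3/2}/k\le1$, then
$$\delta_k(\Theta_{0,p})\le C\eta\log(2/\eta).$$
Consequently, as $k\to\infty$, $\delta_k(\Theta_{0,p})\to0$ if and only if $p=o(k^{2/3})$.

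**Proof.** Necessity follows from Theorem 4. For the upper bound, we may assume that $\eta$ is below a small constant. Put
$$\lambda=16\lceil\log(2/\eta)\rceil,\qquad t_j=k-2^j\lambda p,$$
and let $j_*\ge2$ be the largest index with $t_{j_*}\ge k/2$.

Let $\phi_t=[u_{t-1},\dots,u_{t-p}]^T$ and $V_t=\sum_{l\le t}\phi_l\phi_l^T$. Let $\vartheta_j$ be the ordinary least-squares estimate at time $t_j$, and define
$$\gamma_j=\frac1k\Big(\sum_{t\le t_j}\big(u_tu_{t-l}-1_{\{l=0\}}\big)\Big)_{l=0}^{p-1}.$$
Write $V=V_{t_1}$. Since $\mathbb EV_t=\operatorname{diag}(t-1,\dots,t-p)$ for $t\ge p$, Lemma B.1 shows that
$$\mathcal G=\{V_{t_{j_*}}\ge kI/4,\ V\le2kI\}$$
has probability at least $1-C\eta$.

**Part 1: The quantizer.** The interval $(t_{j_*},t_{j_*-1}]$ contains more than $k/8$ times. Use it to send the cubes of side $k^{-3}$ in $[-k,k)^p$ that contain $\vartheta_{j_*}$ and $\gamma_{j_*}$. This needs $O(p\log k)$ bits, which fit for small $\eta$. Overflow on $\mathcal G$ has probability at most $C/k$.

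For $1\le j<j_*$, use $(t_j,t_{j-1}]$ to send $\vartheta_j-\vartheta_{j+1}$ and $\gamma_j-\gamma_{j+1}$, with $2^{j-2}\lambda p$ bits each. Round each coordinate independently and without bias to one of the two adjacent multiples of
$$\Delta_j=2^{-j}\sqrt p/k.$$
Send an overflow symbol if the vector has norm greater than $\Delta_j\sqrt p\,2^{2^{j-3}\lambda}$. Comparing volumes bounds the number of possible rounded vectors by
$$\big[\sqrt{2\pi\mathrm e}\,(2^{2^{j-3}\lambda}+3/2)\big]^p<2^{2^{j-2}\lambda p},$$
so the messages fit.

Given the input, $\vartheta_j-\vartheta_{j+1}$ is centered with covariance $V_{t_{j+1}}^{-1}-V_{t_j}^{-1}$. On $\mathcal G$, its trace is at most $16k^{-2}\operatorname{tr}(V_{t_j}-V_{t_{j+1}})$. Both increments thus have second moment on $\mathcal G$ at most $C2^j\lambda p^2/k^2$. The total probability of overflow is at most
$$C\eta+C\lambda\sum_{j\ge1}8^j2^{-2^{j-2}\lambda}\le C\eta.$$

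**Part 2: The estimate.** The remote side draws a uniform point in the cube of $\vartheta_{j_*}$ and adds the rounded increments. Call the result $\hat\vartheta$, and set it to zero if one of the $\vartheta$-messages overflows. At a cost of $C\eta$, we may analyze it as if these messages had unlimited range.

Condition on an input in $\mathcal G$ and on all increments $\vartheta_j-\vartheta_{j+1}$. Given the input, $\operatorname{Cov}(\vartheta_1,\vartheta_j)=V^{-1}$ for every $j\ge1$. Hence $\vartheta_1$ is independent of the increments and retains the law $\mathcal N(\theta,V^{-1})$.

The conditional density $f$ of $\vartheta_{j_*}$ is a translate of this Gaussian density. Averaging $f$ over the cubes changes it in $L^1$ by at most
$$k^{-3}\sum_i\|\partial_if\|_{L^1}\le k^{-3}p\sqrt{2k}\le C/k.$$
Thus $\hat\vartheta$ is within $C/k$ in total variation of $\vartheta_1+W$, where $W$ is the sum of the rounding errors.

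Under this conditioning, $W$ is independent of $\vartheta_1$. Its coordinates are independent, centered and bounded by $\sqrt p/k$. Let $W'$ be an independent copy. By Hoeffding's lemma, the chi-square divergence of $\vartheta_1+W$ from $\vartheta_1$ is
$$\mathbb E\exp(W^TVW')-1\le\mathbb E\exp\Big(\frac{p}{2k^2}\|VW'\|^2\Big)-1\le\mathrm e^{2\eta^2}-1.$$
Therefore the law of $\hat\vartheta$ given the input is, on average, within $C\eta$ of $\mathcal N(\theta,V^{-1})$.

**Part 3: The record.** Draw $\tilde u$ from the conditional law of the input given only the $\gamma$-messages. This law does not involve $\theta$. The sequence $\tilde u$ has the correct marginal law and is conditionally independent of $\hat\vartheta$ given $u$.

Let $\tilde\Phi$ be its $k\times p$ regressor matrix. Output $\tilde u$ and $\tilde y=\tilde\Phi\hat\vartheta+g^\perp$, where $g^\perp$ is a fresh standard Gaussian vector in the orthogonal complement of the range of $\tilde\Phi$.

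The output would have exactly the original law if, given $(u,\tilde u)$, the estimate $\hat\vartheta$ had law $\mathcal N(\theta,V_k(\tilde u)^{-1})$. By Part 2 and Lemma A.1, the loss is at most
$$C\eta+C\,\mathbb E\min\{1,\|V-V_k(\tilde u)\|_F/k\}. \tag{12}$$

Let $\mathcal T(u)$ be the Toeplitz matrix with entries $\sum_{t\le t_1}u_tu_{t-|i-j|}$. Unless a $\gamma$-message overflows, the coordinates of $\gamma_1(u)$ and $\gamma_1(\tilde u)$ differ by at most $C\sqrt p/k$. In that case, $\|\mathcal T(u)-\mathcal T(\tilde u)\|_F\le Cp^{3/2}$.

Each entry of $V-\mathcal T(u)$ or $V_k(\tilde u)-\mathcal T(\tilde u)$ is, up to sign, a sum of at most $2\lambda p$ lagged products of white noise. Its second moment is at most $C\lambda p$ off the diagonal and $C\lambda^2p^2$ on it. Both matrices thus have expected Frobenius norm at most $C\lambda p^{3/2}$. Hence (12) is at most $C\lambda\eta$. ∎

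## 5 Conclusion

Under Assumptions 1–2, for large $k$ and $p=\max\{m,n\}$, this paper has proved
$$c\min\Big\{1,\frac{p^{3/2}}k\Big\}\le\delta_k(\Theta_{m,n})\le\delta_k(\Theta_p)\le C\,\frac{p^{3/2}\log k}{k}.$$
One causal bit per sample therefore preserves the whole identification experiment when $p=o((k/\log k)^{2/3})$, and cannot preserve it unless $p=o(k^{2/3})$. The latter condition is exact for FIR systems with white input and a known horizon.

Three questions remain open: whether the logarithm can be removed for general ARX systems, whether the upper bound extends to non-Gaussian and deterministic inputs, and whether it can be attained with a low-complexity remote recursion.

## Appendix A Lemmas

Besides the inequalities of Pinsker and Hoeffding, the proofs use the following standard facts.

- **Bernstein.** A trigonometric polynomial of degree at most $p$ satisfies $\|f'\|_\infty\le p\|f\|_\infty$.
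- **Mirsky.** Ordered singular values satisfy $\sum_i(\sigma_i(X)-\sigma_i(Y))^2\le\|X-Y\|_F^2$.
- **Gaussian Poincaré.** An $a$-Lipschitz function of a standard Gaussian vector has variance at most $a^2$.
- **Hypercontractivity** (Janson, 1997, Chapter 5). A polynomial $X$ of degree at most $\nu$ in Gaussian variables satisfies $\|X\|_{L^s}\le C_\nu s^{\nu/2}\|X\|_{L^2}$ for $s\ge2$.
- **Volume.** A ball of radius $a$ in $\mathbb R^\nu$ has volume at most $(2\pi\mathrm ea^2/\nu)^{\nu/2}$.

**Lemma A.1.** Let $g$ be standard Gaussian, and let $X,Y$ be square matrices with $Y$ invertible. Then
$$\mathrm{TV}(a+Xg,b+Yg)\le C\|Y^{-1}\|\big(\|a-b\|+\|X-Y\|_F\big).$$
For positive definite $V,V'$, the distance between $\mathcal N(a,V^{-1})$ and $\mathcal N(a,V'^{-1})$ is at most $C\|V^{-1}\|\|V-V'\|_F$.

**Proof.** An affine change of variables reduces the first claim to $Y=I$, $b=0$. It is trivial unless $\|X-I\|_F\le1/2$. In that case, by Mirsky's inequality, the relative entropy is
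$$\frac12\|a\|^2+\frac12\sum_i\big(\sigma_i(X)^2-1-2\ln\sigma_i(X)\big)\le C\big(\|a\|^2+\|X-I\|_F^2\big).$$
Apply Pinsker's inequality. For the second claim, we may assume $\|V^{-1}\|\|V-V'\|_F\le1/2$. Take $Y=I$ and $X=(V^{-1/2}V'V^{-1/2})^{-1/2}$. ∎

**Lemma A.2.** Let $f$ be a random scalar trigonometric polynomial of degree at most $p$. Suppose its coefficients are polynomials of degree at most $\nu\in\{1,2\}$ in Gaussian variables, and $\mathbb E|f(\omega)|^2\le a^2$ for all $\omega$. Then
$$(\mathbb E\|f\|_\infty^4)^{1/4}\le Ca\log^{\nu/2}(2p).$$

**Proof.** By Bernstein's inequality, $\|f\|_\infty$ is at most twice the maximum of $|f|$ over $7p$ equally spaced frequencies. By hypercontractivity, this maximum has $L^s$ norm at most $C(7p)^{1/s}s^{\nu/2}a$. Take $s=4+\log p$. ∎

For polynomials with values in $\mathbb C^2$ or $\mathbb C^{2\times2}$, the lemma is applied entrywise.

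## Appendix B Properties of the least-squares estimate

In this appendix, $\psi_t=[z_{t-1}^T,\dots,z_{t-p}^T]^T$ and $\mathcal V_N=\sum_{t\le N}\psi_t\psi_t^T$. The Gram matrices in Sections 4.2–4.4 are principal submatrices of matrices of this form.

**Lemma B.1.** Under Assumptions 1–2, for $N\ge2p$ and $1\le\tau\le p$,
$$\frac{N}{2\kappa^2}I\le\mathbb E\mathcal V_N\le\kappa^2NI,$$
$$\mathbb E\|\mathcal V_N-\mathbb E\mathcal V_N\|^2\le CNp\log^2(2p),\qquad \mathbb E\|\mathcal V_{N+\tau}-\mathcal V_N\|_F^2\le Cp^3.$$

**Proof.** The first claim follows from (1). By (1), a quadratic form in the record with coefficient matrix $Q$ also has variance at most $C\|Q\|_F^2$. Each entry of $\mathcal V_{N+\tau}-\mathcal V_N$ therefore has variance at most $C\tau$. The mean of this matrix has spectral norm at most $\kappa^2\tau$. This proves the third claim.

For the second claim, replace $z_t$ by zero for $t\ge N$, which does not change $\mathcal V_N$. Extending the sum to all $t$ gives $\mathcal V_N=\mathcal T-\mathcal R$, where $\mathcal T$ is block Toeplitz and $\mathcal R$ is the sum over $t>N$.

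The norm of $\mathcal T-\mathbb E\mathcal T$ is at most the supremum norm of its symbol. Each entry of that symbol is a centered quadratic form with at most $2Np$ coefficients of modulus one. Lemma A.2 gives $\mathbb E\|\mathcal T-\mathbb E\mathcal T\|^2\le CNp\log^2(2p)$.

The matrix $\mathcal R$ involves only $\zeta=z1_{\{N-p<t<N\}}$. Parseval's identity gives $0\le\mathcal R\le\|\zeta\|_\infty^2I$. By Lemma A.2, $\mathbb E\|\mathcal R\|^2\le Cp^2\log^2(2p)$, which completes the proof. ∎

**Lemma B.2.** Under Assumptions 1–2, let $\bar M$ be the least-squares fit from $N\ge2p$ samples, and put $E=\bar M-M$. There is an event $\mathcal G$, determined by these samples, on which $\|E\|_\infty\le1/(16\kappa)$ and for which
$$\mathbb P(\mathcal G^{\mathrm c})\le C\,\frac{p^{3/2}\log(2p)}N,\qquad \mathbb E[|E|_0^21_{\mathcal G}]\le C\,\frac pN.$$

**Proof.** Put $R=\mathbb E\mathcal V_N$ and $S=\sum_{t\le N}\psi_tw_t^T$. Each column of $S$ is centered with covariance $R$, so $\mathbb E\|S\|_F^2\le CNp$.

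By Lemma B.1, the event $\mathcal G_0=\{\mathcal V_N\ge NI/(4\kappa^2)\}$ fails with probability at most $Cp\log^2(2p)/N$. On $\mathcal G_0$, the stacked transposed coefficients of $E$ equal $-\mathcal V_N^{-1}S$. This gives the moment bound on every subset of $\mathcal G_0$.

Write $E=E^{(1)}+E^{(2)}$ according to
$$\mathcal V_N^{-1}S=R^{-1}S+\mathcal V_N^{-1}(R-\mathcal V_N)R^{-1}S.$$
Each entry of $E^{(1)}(\omega)$ is quadratic in Gaussian variables and has second moment at most $Cp/N$. Lemma A.2 gives
$$\mathbb E\|E^{(1)}\|_\infty^2\le Cp\log^2(2p)/N.$$
Since $\|E^{(2)}\|_\infty\le\sqrt p\,|E^{(2)}|_0$, Lemma B.1 and Cauchy–Schwarz give
$$\mathbb E[\|E^{(2)}\|_\infty1_{\mathcal G_0}]\le Cp^{3/2}\log(2p)/N.$$
Let $\mathcal G$ be the part of $\mathcal G_0$ on which both supremum norms are at most $1/(32\kappa)$. Markov's inequality and $\log(2p)\le C\sqrt p$ give the probability bound. ∎
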